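\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\FMR}{\textnormal{\texttt{FMR}}}
\newcommand{\cand}{\operatorname{cand}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[FMplex with Rounding]{FMplex with Rounding: Eliminating Real and\\ Integer Variables by Case Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
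The FMplex method of Promies, Nalbach, \'Abrah\'am and Kobialka eliminates $n$ real variables from a conjunction of $m$ linear constraints and constructs $O(n\cdot m^{n+1})$ rows.
We extend this theorem, with the same exponent of $m$, to the case that $p\ge 1$ of the $n$ variables range over the \emph{integers}, and to arbitrary and/or-combinations of weak and strict linear inequalities.
Our procedure constructs at most $2(4p^4)^p\,m^{n+1}L^{p-1}$ rows, where $L=1+\log_2\Delta$ and $\Delta$ bounds the subdeterminants of the integer coefficient matrix.
The result is a linear formula with non-nested floor terms, and the number of free variables is unrestricted.
The earlier bounds known to us for integer variables are either exponential in $L$ or have a much larger exponent.

We also prove three lower bounds.
The exponent $n+1$ is optimal among all linear formulas with floors.
For fixed $n$, our number $O(m^nL^{p-1})$ of cases is optimal among case splits whose test points come from rounding an affine term in a lattice basis.
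Finally, a result in conjunctive normal form can require the exponent $(n-p+1)2^p$, so that for integer variables such results are doubly exponential in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

Formulas of \emph{linear arithmetic} often contain real and integer variables side by side, and a basic task is to eliminate a block of existentially quantified variables from them.
For real variables, the classical tool is \emph{Fourier-Motzkin elimination}, whose output can grow doubly exponentially.
The \emph{FMplex} method of Promies, Nalbach, \'Abrah\'am and Kobialka \cite{fmplex} avoids this growth by a case distinction on the tightest bound.
Their complexity theorem \cite[Section~3]{fmplex} states that $n$ real variables are eliminated from a conjunction of $m$ constraints with $O(n\cdot m^{n+1})$ constructed rows.
This number depends neither on the magnitude of the coefficients nor on the number of free variables.
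Promies and \'Abrah\'am \cite{PA24} later showed how to obtain a single conjunction instead of a disjunction of cases.

For integer variables, we know of no comparable bound.
Singly exponential procedures for an existential block of Presburger arithmetic were found in 2024 \cite{HKMMZ24,CMS24}, but their number of cases is exponential in the bit length of the coefficients.
The test sets of Kannan \cite{Kan90,Kan92} and of Eisenbrand and Shmonin \cite{ES08} use the floor function.
They have polynomial size in fixed dimension, but the degree in the stated bound is at least exponential in the dimension.

We show that the FMplex bound carries over to integer variables.
Suppose that $p\geq 1$ of the $n$ eliminated variables are integer-valued.
Let their coefficients, and those of the eliminated real variables, form an integer matrix with subdeterminants of absolute value at most $\Delta$, and let $L=1+\log_2\Delta$.
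Our contributions are the following.
\begin{itemize}
\item An elimination procedure which produces at most $(4p^4)^p\,m^nL^{p-1}$ cases and constructs at most
\[
  2\,(4p^4)^p\cdot m^{n+1}\cdot L^{p-1}
\]
rows (Theorem~\ref{thm:complexity}).
It accepts every and/or-combination of $m$ weak or strict inequalities that are linear in the eliminated variables.
Each case introduces at most $p$ floor terms.
\item A proof that no linear formula with floors, nested or not, achieves an exponent of $m$ below $n+1$ (Theorem~\ref{thm:rows}).
\item A proof that results in conjunctive normal form can need the exponent $(n-p+1)2^p$ (Theorem~\ref{thm:cnf}).
In particular, the passage to a single conjunction in \cite{PA24} has no counterpart over the integers.
\item A matching lower bound $\Omega(m^nL^{p-1})$ on the number of cases for fixed $n$ (Theorem~\ref{thm:cases}).
It applies to case splits whose test points are obtained by rounding an affine term in a lattice basis, as in \cite{ES08} and in our procedure.
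\end{itemize}
For $p=0$, the procedure constructs $O(m^{n+1})$ rows, so our theorem contains the bound of \cite{fmplex}.
We claim no novelty for that special case.
For $p\geq1$, the proof combines an argument of Cook, Hartmann, Kannan and McDiarmid \cite{CHKM92} on vertices of integer hulls with Babai's rounding method \cite{Bab86}.

Section~\ref{sec:prelim} fixes the notation and collects the facts about lattices that we need.
The procedure is developed in Section~\ref{sec:elim} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$.
The variables to be eliminated are $x=(u,z)$, where $u$ ranges over $\R^r$ and $z$ over $\Z^p$.
We put $n=r+p\geq 1$ and $\M=\R^r\times\Z^p$.

\para{Matrices}
The identity matrix is $E$.
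The $i$-th row of a matrix $A$ is $a_i$, and $A[I]$ consists of the rows with index in $I$.
The same notation selects components of vectors.
A square integer matrix is \emph{unimodular} if its determinant is $\pm1$.
For an integer matrix $A$, let $\Delta(A)$ be the maximum of $1$ and the absolute values of all its subdeterminants, and let $L(A)=1+\log_2\Delta(A)$.
If $A$ has $n$ columns and entries of absolute value at most $2^\phi$, then $L(A)\le 1+n(\phi+\log_2 n)$.
Floors of vectors and matrices are taken entry by entry.

\para{Terms and Formulas}
\emph{Terms} are built from variables and rational constants by addition, multiplication with rational constants and the floor function.
An \emph{atom} has the form $t\sim0$ with a term $t$ and ${\sim}\in\{\le,<,=,\ne\}$.
\emph{Quantifier-free formulas} are Boolean combinations of atoms.
This is the usual setting for mixed real-integer quantifier elimination \cite{Wei99}.

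\para{The Elimination Problem}
An \emph{input formula} $\varphi$ is built with $\wedge$ and $\vee$ from $m\geq 1$ constraints, or \emph{rows},
\[
  a_ix\sim_i b_i,\qquad {\sim_i}\in\{\le,<\},\quad i\in[m].
\]
Here $A\in\Z^{m\times n}$, and the $b_i$ are terms that do not contain $x$.
Every quantifier-free formula in which $x$ does not occur inside a floor can be written in this way, with at most four rows per atom.
We treat $b=(b_1,\dots,b_m)^T$ as a vector of free real variables.
The actual terms can be substituted afterwards, so the number and the types of their variables do not matter.
We seek a quantifier-free formula in $b$ that is equivalent to $\exists x\in\M.\;\varphi$.
We split $A=(B\ \ D)$ so that $Ax=Bu+Dz$.

\subsection{Lattices}
Let $\Gamma$ be a lattice with basis $g_1,\dots,g_p$ and Gram-Schmidt vectors $\tilde g_1,\dots,\tilde g_p$.
Let $\Gamma_i$ be the projection of $\Gamma$ onto the orthogonal complement of $g_1,\dots,g_{i-1}$.
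The basis is \emph{Korkine-Zolotarev reduced} if, for every $i$, the vector $\tilde g_i$ is a shortest non-zero vector of $\Gamma_i$ and $g_i=\tilde g_i+\sum_{l<i}\mu_{i,l}\tilde g_l$ with $|\mu_{i,l}|\le\frac12$.
We rely on three classical theorems.

\begin{thm}[Minkowski, see \cite{Kan87}]\label{thm:minkowski}
A lattice $\Gamma$ of rank $k$ contains a non-zero vector of Euclidean length at most $\sqrt k\,(\det\Gamma)^{1/k}$.
\end{thm}

\begin{thm}[Kannan \cite{Kan87}]\label{thm:kannan}
From a rational basis of a lattice of rank $p$, a Korkine-Zolotarev reduced basis can be computed in time $p^{O(p)}$ times a polynomial in the input length.
\end{thm}

\begin{thm}[Blichfeldt \cite{Bli21}]\label{thm:blichfeldt}
A bounded convex set $S\subseteq\R^p$ whose integer points do not lie in a common hyperplane contains at most $p!\vol(S)+p\le (p+1)!\vol(S)$ integer points.
\end{thm}

For a non-singular $M\in\Q^{p\times p}$, let $\lambda(M)=\min\{\|Mw\|_2 \mid w\in\Z^p\setminus\{0\}\}$.
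The following transference bound is due to Lagarias, Lenstra and Schnorr \cite{LLS90}.
We include the short proof of the version we use.

\begin{lem}\label{lem:reduction}
For every non-singular $M\in\Q^{p\times p}$, one can compute within the time bound of Theorem~\ref{thm:kannan} a unimodular matrix $W=W(M)$ such that each row of $WM^{-1}$ has Euclidean length at most $p^{3/2}/\lambda(M)$.
\end{lem}
\begin{proof}
Let $\Gamma$ be generated by the rows of $M^{-1}$.
Its dual lattice is $M\Z^p$.
Choose $W$ such that the rows $g_1,\dots,g_p$ of $WM^{-1}$ are a Korkine-Zolotarev reduced basis of $\Gamma$.
The dual of $\Gamma_i$, taken within the span of $\Gamma_i$, is a sublattice of $M\Z^p$, and its determinant is $1/\det\Gamma_i$.
Applying Theorem~\ref{thm:minkowski} to $\Gamma_i$ and to its dual gives $\|\tilde g_i\|_2\cdot\lambda(M)\le p$.
Hence $\|g_i\|_2^2\le\sum_{l\le i}\|\tilde g_l\|_2^2\le p^3/\lambda(M)^2$.
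\end{proof}

\section{FMplex with Rounding as Variable Elimination Procedure}\label{sec:elim}

Each case of FMplex belongs to a \emph{non-basis}, a set of rows that are assumed to hold with equality.
Over the integers, it can happen that no solution makes any row tight.
It is natural to round the intersection point of the chosen rows and to search its neighbourhood, but the nearest solution may be far away.

\begin{exa}\label{exa:idea}
For a large positive integer $s$, consider the following system over $\Z^2$:
\[
  z_1-sz_2\le b_1,\qquad -z_1+sz_2\le b_2,\qquad -z_2\le b_3 .
\]
For $b=(0,0,-\frac12)^T$, the only intersection point is $(\frac s2,\frac12)$, and the solutions are $(s,1),(2s,2),\dots$.
A search around the intersection point has to cover the distance $s/2$, which is exponential in the bit length of $s$.
In the coordinates $z_1-sz_2$ and $-z_2$, a single rounding suffices.
We set them to $\fl{b_1}$ and $\fl{b_3}$ and obtain the equivalent formula $-\fl{b_1}\le b_2$.
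\end{exa}

In general, suitable coordinates depend on $b$.
We will see that it is enough to know $p$ of the rows and the ratios of their slacks up to constant factors.
This leaves $O(L^{p-1})$ coordinate systems for each choice of rows when $p$ is fixed.
We first remove the real variables and then the integer ones.
Until Theorem~\ref{thm:complexity}, we assume that $A$ has rank $n$.

\subsection{Real Variables}
The first phase performs the eliminations of FMplex for a whole non-basis at once.
Strict rows are treated with an infinitesimal, as in \cite{LW93} and \cite[Section~4.3]{fmplex}.
Let $\chi\in\{0,1\}^m$ be the indicator vector of the strict rows.

\begin{defi}[Restricted Projection]\label{def:projection}
A \emph{real non-basis} is a set $R\subseteq[m]$ of size $r$ such that $d_R=|\det B[R]|$ is not zero.
Its \emph{projection matrix} is
\[
  F_R=d_R\,\bigl(E-B\,B[R]^{-1}E[R]\bigr)\in\Z^{m\times m}.
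\]
The \emph{restricted projection} $\varphi_R$ arises from $\varphi$ by replacing row $i$ with $(F_RDz)_i<(F_Rb)_i$ if $(F_R\chi)_i>0$, and with $(F_RDz)_i\le(F_Rb)_i$ otherwise.
For $r=0$, we have $R=\emptyset$, $d_R=1$, $F_R=E$ and $\varphi_R=\varphi$.
\end{defi}

\begin{lem}\label{lem:real}
It holds $\exists u\in\R^r.\;\varphi\equiv\bigvee_R\varphi_R$, where $R$ ranges over the real non-bases.
\end{lem}
\begin{proof}
Fix values for $b$ and $z$.
For $\delta>0$, let $\gamma=b-\delta\chi-Dz$ and $u_R=B[R]^{-1}\gamma[R]$.
Then
\[
  d_R(\gamma-Bu_R)=F_R\gamma=F_R(b-Dz)-\delta F_R\chi .
\]
Hence, for all sufficiently small $\delta$ and all $R$ and $i$, row $i$ of $\varphi_R$ is true if and only if $(Bu_R)_i\le\gamma_i$.
The latter implies row $i$ of $\varphi$ at $u_R$.
As $\varphi$ is monotone in its rows, $\varphi_R$ implies $\exists u.\;\varphi$.

Conversely, let $I$ be the set of rows that are true for some solution of $\varphi$.
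For sufficiently small $\delta$, the polyhedron $S=\{u\mid B[I]u\le\gamma[I]\}$ is not empty.
Call a row $i\in[m]$ \emph{tight} at $u$ if $(Bu)_i=\gamma_i$, and choose $u\in S$ such that the tight rows of $B$ have maximal rank.
Suppose that this rank is less than $r$.
Then some $w\neq0$ is orthogonal to all tight rows, and $Bw\ne0$ because $B$ has rank $r$.
On the line $u+\R w$, take a point closest to $u$ at which a row with $(Bw)_i\ne0$ is tight.
This point lies in $S$, and its tight rows have larger rank, a contradiction.
Therefore $u=u_R$ for some real non-basis $R$.
All rows of $\varphi_R$ with index in $I$ are then true, and so is $\varphi_R$.
\end{proof}

Let $p\geq 1$.
The coefficient matrix $C=F_RD$ of $\varphi_R$ is integral, and its rows with index in $R$ are zero.
It has rank $p$, because $Cz=0$ puts $Dz$ into the column space of $B$.
The remaining rows of $C/d_R$ form the Schur complement of $B[R]$ in $A$.
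Thus every $N\subseteq[m]\setminus R$ of size $p$ satisfies
\begin{equation}\label{eq:det}
  |\det C[N]|=d_R^{\,p-1}\,|\det A[R\cup N]|\le\Delta(A)^p .
\end{equation}

\subsection{Integer Variables}
Let $C\in\Z^{m\times p}$ be any matrix of rank $p\geq1$.
We define a set of test points that are terms in the right-hand side $\beta\in\R^m$.

\begin{defi}[Candidates]\label{def:candidates}
A \emph{candidate} for $C$ is specified by
\begin{itemize}
\item a set $N\subseteq[m]$ of size $p$ with $\det C[N]\ne0$,
\item a \emph{shape} $j\in\Z^N$ with $\min_i j_i=0$ and $\max_i j_i\le\log_2|\det C[N]|$, and
\item an \emph{offset} $k\in\Z^p$ with $-2p^3<k_l\le2p^3$ for all $l\in[p]$.
\end{itemize}
With the matrix $W=W\bigl(\diag(2^{-j_i})_{i\in N}\cdot C[N]\bigr)$ from Lemma~\ref{lem:reduction}, the candidate is the map
\[
  \zeta\colon\R^m\to\Z^p,\qquad \zeta(\beta)=W^{-1}\bigl\lfloor\, W\,C[N]^{-1}\beta[N]+k\,\bigr\rfloor .
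\]
The set of all candidates is denoted by $\cand(C)$.
\end{defi}

For a given $\beta$, we call two points $v,v'\in\Z^p$ \emph{equivalent} if $\beta-Cv$ and $\beta-Cv'$ have the same sign ($-$, $0$ or $+$) in every component.
Equivalent points satisfy the same rows, weak or strict.
A point $v\in\Z^p$ is \emph{isolated} if there is no $w\in\Z^p\setminus\{0\}$ such that both $v+w$ and $v-w$ are equivalent to $v$.

\begin{lem}\label{lem:isolated}
For every $\beta\in\R^m$, each point of $\Z^p$ is equivalent to an isolated point.
\end{lem}
\begin{proof}
On $\Z^p$, each function $|\beta_i-c_iv|$ takes only finitely many values below any bound.
Every equivalence class therefore contains a point $v$ for which $(|\beta_1-c_1v|,\dots,|\beta_m-c_mv|)$ is lexicographically minimal.
Suppose that $v+w$ and $v-w$ belong to the class, with $w\ne0$.
Since $C$ has rank $p$, there is a first index $i$ with $c_iw\ne0$.
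The numbers $\beta_i-c_iv\pm c_iw$ have the same sign as $\beta_i-c_iv$, so one of them has a smaller absolute value.
This contradicts the choice of $v$.
\end{proof}

The next lemma is the core of the method.
The first half of its proof follows the vertex count of \cite{CHKM92}.

\begin{lem}\label{lem:key}
For every $\beta\in\R^m$ and every isolated point $v$, there is a $\zeta\in\cand(C)$ with $\zeta(\beta)=v$.
\end{lem}
\begin{proof}
Let $s=\beta-Cv$ and $e_i=\fl{\log_2\max(1,|s_i|)}$ for $i\in[m]$.
Then $e_i\ge0$ and $|s_i|<2\cdot2^{e_i}$.
Let $\tilde C$ be the matrix with rows $\tilde c_i=2^{-e_i}c_i$.

We claim that $\|\tilde Cw\|_\infty\ge1$ for all $w\in\Z^p\setminus\{0\}$.
Otherwise, $|c_iw|<2^{e_i}$ for all $i$.
If $|s_i|\ge1$, this gives $|c_iw|<|s_i|$.
If $|s_i|<1$, then $e_i=0$ and the integer $c_iw$ is zero.
So $v+w$ and $v-w$ are equivalent to $v$, which is excluded.

Choose $N\subseteq [m]$ of size $p$ such that $|\det\tilde C[N]|$ is maximal, and let $M=\tilde C[N]$.
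By Cramer's rule, all entries of $\tilde CM^{-1}$ lie in $[-1,1]$.
Consequently,
\begin{equation}\label{eq:short}
  \|Mw\|_1\ge\|\tilde Cw\|_\infty\ge1\qquad\text{for all }w\in\Z^p\setminus\{0\},
\end{equation}
and thus $\lambda(M)\ge p^{-1/2}$.
We apply \eqref{eq:short} to the columns of the integer matrix $\det(C[N])\cdot C[N]^{-1}$ and get $2^{-e_i}|\det C[N]|\ge1$ for all $i\in N$.
Hence the numbers $j_i=e_i-\min_{l\in N}e_l$, $i\in N$, form a shape.

Let $W$ be the matrix that Definition~\ref{def:candidates} assigns to $N$ and $j$.
It is computed from a positive multiple of $M$, and the guarantee of Lemma~\ref{lem:reduction} is invariant under scaling.
So the rows of $WM^{-1}$ have length at most $p^{3/2}/\lambda(M)\le p^2$.
Let $\bar v=C[N]^{-1}\beta[N]$.
The vector $M(\bar v-v)$ has the components $2^{-e_i}s_i$, $i\in N$, so its length is less than $2\sqrt p$.
By the Cauchy-Schwarz inequality,
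\[
  \|Wv-W\bar v\|_\infty=\|WM^{-1}\cdot M(v-\bar v)\|_\infty<2p^{5/2}\le2p^3 .
\]
The components of the integer vector $k=Wv-\fl{W\bar v}$ therefore lie strictly between $-2p^3$ and $2p^3+1$.
Thus $k$ is an offset, and $v=W^{-1}\fl{W\bar v+k}$.
\end{proof}

\subsection{Correctness and Complexity}
We now put the two phases together.

\begin{defi}[FMplex with Rounding]
For $p\ge1$, let
\[
  \FMR(\varphi)=\bigl\{\,\varphi_R[\zeta(F_Rb)/z]\ \bigm|\ R\text{ is a real non-basis and }\zeta\in\cand(F_RD)\,\bigr\},
\]
where $[\,\cdot\,/z]$ denotes substitution for $z$.
For $p=0$, let $\FMR(\varphi)$ be the set of all $\varphi_R$.
The elements of $\FMR(\varphi)$ are called \emph{cases}.
\end{defi}

\begin{thm}\label{thm:correct}
If $A$ has rank $n$, then $\exists x\in\M.\;\varphi\ \equiv\ \bigvee_{\psi\in\FMR(\varphi)}\psi$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:real}, the left-hand side is equivalent to $\bigvee_R\exists z\in\Z^p.\;\varphi_R$.
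This settles $p=0$.
Let $p\geq 1$, and fix $b$ and $R$.
If a case belonging to $R$ is true, then $\varphi_R$ has an integer solution, because candidates take values in $\Z^p$.
If $\varphi_R$ has an integer solution, then Lemma~\ref{lem:isolated} with $C=F_RD$ and $\beta=F_Rb$ provides an isolated one.
By Lemma~\ref{lem:key}, that solution is the value of a candidate.
\end{proof}

As in \cite{fmplex}, the primary measure of effort is the number of constructed rows.

\begin{thm}[Complexity of \FMR]\label{thm:complexity}
Let $\varphi$ be an input formula with a matrix $A\in\Z^{m\times n}$ of any rank, and let $p$ of the $n$ variables be integer-valued.
Let $L=L(A)$ and
\[
  K=(4p^4)^p\,L^{p-1}\quad\text{if }p\ge1,\qquad K=1\quad\text{if }p=0 .
\]
Then one can compute a disjunction of at most $K\cdot m^n$ quantifier-free cases that is equivalent to $\exists x\in\M.\;\varphi$, constructing at most $2K\cdot m^{n+1}$ rows.
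If $A$ has rank $n$, there are at most $K\binom mn\binom np$ cases.

Each case has the Boolean structure of $\varphi$ and coefficients of polynomial bit length.
It contains at most $p$ different floors, each applied to an affine function of $b$.
The running time is $(p+1)^{O(p)}\,m^nL^p$ times a fixed polynomial in the input length.
\end{thm}
\begin{proof}
First let $A$ have rank $n$.
We compute $\FMR(\varphi)$, which is correct by Theorem~\ref{thm:correct}.
There are at most $\binom mr\binom{m-r}p=\binom mn\binom np\le m^n$ pairs $(R,N)$, where $N=\emptyset$ if $p=0$.
Let $p\geq1$.
By \eqref{eq:det}, an entry of a shape has at most $1+p\log_2\Delta(A)\le pL$ possible values.
One entry is zero, so each pair admits at most $p\,(pL)^{p-1}$ shapes.
Together with the $(4p^3)^p$ offsets, this gives at most $K$ cases per pair.
Every case and every $\varphi_R$ has $m$ rows, and there are at most $m^n$ formulas $\varphi_R$.
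This proves the bound on the number of rows.

The matrix $M=\diag(2^{-j_i})\,C[N]$ of a shape has polynomial bit length, and $\lambda(M)\ge1/|\det C[N]|$.
By Lemma~\ref{lem:reduction}, the integer matrix $W=(WM^{-1})M$ has polynomial bit length as well, and so has its inverse.
Each case requires at most one call to Lemma~\ref{lem:reduction} and otherwise only linear algebra.
This gives the remaining claims.

If $A$ has smaller rank, we first remove variables without changing the set $\{Ax\mid x\in\M\}$.
We replace $B$ by a basis of its columns.
The vectors $z\in\Z^p$ for which $Dz$ lies in the column space of $B$ are the integer points of a rational subspace.
Using the Hermite normal form \cite{Sch86}, we find in polynomial time a unimodular matrix $(U_1\ U_2)$ such that the columns of $U_2$ generate these points.
The variables belonging to $U_2$ can be absorbed into $u$.
So we may replace $A$ by $A'=(B\ \ DU_1)$, which has full column rank and $p'\le p$ integer columns.

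The count above used $\Delta(A)$ only in \eqref{eq:det}, as a bound on the maximal subdeterminants of $B$ and of the whole matrix.
It remains to check this bound for $A'$.
Let $V$ consist of the first $p'$ rows of $(U_1\ U_2)^{-1}$.
Then the columns of $D-DU_1V$ lie in the column space of $B$.
Choose $p'$ columns of $V$ with a non-zero determinant $\nu\in\Z$.
For every square submatrix $A'[I]$, the number $\nu\det A'[I]$ is the subdeterminant of $A$ formed by the rows $I$, the columns of $B$ and the chosen columns of $D$.
Hence $|\det A'[I]|\le\Delta(A)$.
Since $K\cdot m^n$ is non-decreasing in $p$ and $n$, the theorem follows.
\end{proof}

For conjunctions of weak constraints, the cases come with explicit witnesses.

\begin{defi}[Elimination Set]\label{def:elimset}
Let $p\geq 1$.
A \emph{rounding term} is a map $\tau\colon\R^m\to\M$, $\tau(b)=(u(b),z(b))$, where
\[
  z(b)=U\fl{Tb+c}\qquad\text{with $U$ unimodular, } T\in\Q^{p\times m},\ c\in\Q^p,
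\]
and $u(b)$ is an affine function of $b$ and $z(b)$.
A finite set $\mathcal T$ of rounding terms is an \emph{elimination set} for $A$ on $S\subseteq\R^m$ if the following holds for all $b\in S$:
whenever $Ax\le b$ has a solution in $\M$, it has one of the form $\tau(b)$ with $\tau\in\mathcal T$.
\end{defi}

\begin{cor}\label{cor:elimset}
Let $p\geq1$.
Every $A\in\Z^{m\times n}$ of rank $n$ has an elimination set $\mathcal T$ on $\R^m$ of size at most $(4p^4)^p\binom mn\binom np L(A)^{p-1}$.
Moreover, for every $b$, each extreme point of the convex hull of $\{x\in\M\mid Ax\le b\}$ equals $\tau(b)$ for some $\tau\in\mathcal T$.
\end{cor}
\begin{proof}
For a real non-basis $R$, the affine map $z\mapsto\bigl(B[R]^{-1}(b-Dz)[R],\,z\bigr)$ sends solutions of $\varphi_R$ to solutions of $Ax\le b$.
Composing it with $\zeta(F_Rb)$ gives one rounding term per case.
These terms form an elimination set by Theorem~\ref{thm:correct}.

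If $(u,v)$ is an extreme point, then $u$ is a vertex of $\{u'\mid Bu'\le b-Dv\}$.
So $(u,v)$ is the image of $v$ under one of the above maps, and $v$ satisfies the corresponding $\varphi_R$.
If $v$ were not isolated, then $(u,v)$ would be the midpoint of two different solutions.
Hence Lemma~\ref{lem:key} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The lower bounds in this section concern systems $Ax\le b$.
They hold even if the result only has to be correct for integer right-hand sides.
We say that a quantifier-free formula $\psi(b)$ \emph{describes} $A$ if it agrees with $\exists x\in\M.\;Ax\le b$ for all $b\in\Z^m$.
Floors in $\psi$ may be nested.
The \emph{linear part} $\bar t$ of a term $t$ is the linear function obtained by dropping all floors and additive constants.

\begin{lem}\label{lem:period}
For finitely many terms $t$ in the variables $b$, there is an integer $P\geq 1$ such that each of them satisfies $t(b+Pe)=t(b)+P\,\bar t(e)$ for all $b\in\R^m$ and $e\in\Z^m$.
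\end{lem}
\begin{proof}
If $P$ is suitable for a term, then so are its positive multiples.
This allows a structural induction, in which only the floor needs an argument.
If $P$ is suitable for $t$, then every positive multiple $P'$ of $P$ for which $P'\bar t$ has integer coefficients is suitable for $\fl t$.
\end{proof}

\subsection{The Number of Rows}
Over the reals, it is a familiar fact that every facet of a projection must appear as an atom.
Floors do not change this.

\begin{thm}\label{thm:rows}
Let $r,p\ge0$, $q\geq 1$ and $m=(n+1)q$.
There is an $A\in\Z^{m\times n}$ with $\Delta(A)=1$ such that every formula describing $A$ contains at least $q^{n+1}$ different atoms.
\end{thm}
\begin{proof}
Take the rows $x_1+\dots+x_n\le b_{0,i}$ and $-x_l\le b_{l,i}$ for $l\in[n]$ and $i\in[q]$.
For integral $b$, the system has a solution in $\M$ if and only if $\sum_{l=0}^n\min_i b_{l,i}\ge0$.
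For $\iota\in[q]^{\{0,\dots,n\}}$, let $f_\iota(b)=\sum_l b_{l,\iota_l}$.
No two of these $q^{n+1}$ functions are proportional.
Suppose that $\psi$ describes $A$ and that, for some $\iota$, no atom $t\sim0$ of $\psi$ has a non-zero multiple of $f_\iota$ as its linear part.

Consider the points of the hyperplane $f_\iota=0$ at which each $\min_i b_{l,i}$ is attained only by $i=\iota_l$.
They form a non-empty, relatively open set.
At one of these points, none of the non-zero linear parts vanishes.
We choose two nearby rational points on opposite sides of the hyperplane and scale them.
This yields $e^+,e^-\in\Z^m$ such that the system is solvable for all positive integer multiples of $e^+$ and for none of $e^-$, while $\bar t(e^+)$ and $\bar t(e^-)$ have the same sign for every atom.
By Lemma~\ref{lem:period}, $t(\nu Pe^\pm)=t(0)+\nu P\,\bar t(e^\pm)$ for all integers $\nu$.
For large $\nu$, the formula $\psi$ thus has the same value at $\nu Pe^+$ and $\nu Pe^-$, a contradiction.
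\end{proof}

\subsection{Conjunctive Results}
For a system, Theorem~\ref{thm:complexity} returns a disjunctive normal form.
We now show that a conjunctive normal form, i.e.\ a conjunction of disjunctions of atoms, can be far larger.
The number $\kappa$ below is the Helly number of $\M$ \cite{Doi73,Hof79,AW12}, and the proof starts from a system witnessing that number.

\begin{thm}\label{thm:cnf}
Let $r,p\ge0$, $\kappa=(r+1)2^p$, $q\geq 1$ and $m=\kappa q$.
There is an $A\in\Z^{m\times n}$ with entries of absolute value at most $r+1$ such that every conjunctive normal form describing $A$ has at least $q^{\kappa}$ clauses.
\end{thm}
\begin{proof}
Let $f_l(u)=u_l$ for $l\in[r]$ and $f_0(u)=-\sum_{l\in[r]}u_l$.
For $v\in\{0,1\}^p$, let $d_v(z)=\sum_{i:v_i=0}z_i+\sum_{i:v_i=1}(1-z_i)$.
Consider the $\kappa$ rows
\[
  f_l(u)+(r+1)\,d_v(z)\ge1,\qquad l\in\{0,\dots,r\},\ v\in\{0,1\}^p .
\]
They have no common solution in $\M$.
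Indeed, for $z\in\Z^p$, choose $v$ with $v_i=1$ exactly if $z_i\ge1$.
Then $d_v(z)\le0$, and the sum of the $r+1$ rows belonging to $v$ is violated.
Without any one row $(l,v)$, there is a solution: take $z=v$ and the point $u$ with $f_l(u)=-r$ and $f_{l'}(u)=1$ for $l'\ne l$.

Let $Ax\le b^0$ consist of $q$ copies of each row, and let $\psi$ be a conjunctive normal form with $s$ atoms that describes $A$.
Take $P$ from Lemma~\ref{lem:period}, so large that relaxing all copies of any one row by $P$ makes the system solvable.
A vector $\iota\in[q]^\kappa$ selects one copy of each row.
Let $e^\iota\in\{0,1\}^m$ be zero exactly at the selected copies.
The system is unsolvable for $b^\iota=b^0+(s+2)Pe^\iota$, so some clause is false at $b^\iota$.

Suppose that the same clause is false at $b^\iota$ and $b^{\iota'}$ with $\iota\ne\iota'$.
On the points
\[
  b(\nu)=b^0+P\bigl(\nu e^\iota+(s+2-\nu)e^{\iota'}\bigr),\qquad\nu=0,\dots,s+2,
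\]
every term of $\psi$ is an affine function of $\nu$.
An atom of the clause with relation $\le$, $<$ or $\ne$ is false at both ends and hence for all $\nu$.
An equation in the clause is true for at most one $\nu$.
So the clause is false at $b(\nu)$ for some $\nu\in[s+1]$.
But at this point, all copies of a row on which $\iota$ and $\iota'$ differ are relaxed by at least $P$, and the system is solvable.
Therefore, the $q^\kappa$ points $b^\iota$ require pairwise different clauses.
\end{proof}

\begin{exa}
For $r=0$ and $q=2$, the system has $2^{p+1}$ rows with coefficients $\pm1$.
Every conjunctive normal form describing it has at least $2^{2^p}$ clauses, whereas \FMR{} constructs $2^{O(p^2)}$ rows.
\end{exa}

\subsection{The Number of Cases}
Finally, we show that Corollary~\ref{cor:elimset} is tight in $m$ and $L$ simultaneously.
The use of totally real number fields is borrowed from the lower bound of B\'ar\'any, Howe and Lov\'asz \cite{BHL92} for vertices of integer hulls.
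Their result does not imply ours, because an elimination set needs to find only one solution for each right-hand side.

\begin{thm}\label{thm:cases}
Fix $r\ge0$ and $p\ge1$.
For all integers $q,h\ge1$ and $m=2nq$, there is an $A\in\Z^{m\times n}$ of rank $n$ with $L(A)=\Theta(h)$ such that every elimination set for $A$ on $\Z^m$ contains $\Omega\bigl(m^nL(A)^{p-1}\bigr)$ rounding terms.
The implied constants depend only on $n$.
\end{thm}
\begin{proof}
\emph{The lattice.}
Let $\theta_1,\dots,\theta_p$ be the roots of a monic irreducible integer polynomial of degree $p$ with only real roots, for instance $\prod_{l=1}^p(X-4l)-2$.
Let $V=(\theta_l^{\,i-1})_{l,i\in[p]}$.
For $z\in\Z^p\setminus\{0\}$, the product of the components of $Vz$ is the norm of a non-zero algebraic integer.
Its absolute value is therefore at least $1$.

Let $\|\cdot\|$ denote the maximum norm and the operator norm it induces.
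Fix a multiple $Q_0$ of $8$ with $Q_0\ge2p\|V^{-1}\|$, and put $Q=Q_04^h$ and $G=\fl{QV}$.
Then $G=Q(E+\Psi)V$ with $\|\Psi\|\le4^{-h}/2$.
In particular, $|\det G|=\Theta(Q^p)$.
Let
\[
  J=\Bigl\{j\in\Z^p\Bigm|\textstyle\sum_lj_l=0,\ \|j\|\le h\Bigr\},\qquad
  w_l(j)=2^{j_l}Q/8,\qquad
  Y_j=\prod_{l=1}^p[-w_l(j),w_l(j)] .
\]
We have $(h/p)^{p-1}\le|J|\le(2h+1)^{p}$.
For $j\in J$, the $w_l(j)$ are integers that are at least $2^h$, and $\vol(Y_j)=(Q/4)^p$.
We claim that
\begin{equation}\label{eq:unique}
  z\in\Z^p,\ j\in J,\ Gz\in2Y_j\quad\Longrightarrow\quad z=0 .
\end{equation}
Indeed, $\eta=Vz$ satisfies $|(\eta+\Psi\eta)_l|\le2^{j_l}/4$ for all $l$.
This gives $\|\eta\|\le2^h/2$, and then $|\eta_l|\le2^{j_l}/4+2^{-h}/4\le2^{j_l}/2$.
So $\prod_l|\eta_l|<1$, which forces $z=0$.

\smallskip
\emph{The system.}
The matrix $A$ has one block for each of the $n$ rows of the block diagonal matrix $\diag(E,G)$.
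A block consists of $q$ pairs, and each pair consists of that row and its negative.
Then $A$ has rank $n$, and $L(A)=\Theta(h)$.
A vector $\iota\in[q]^n$ selects one pair in every block.
We call the selected rows \emph{active}.

Let $\mathcal T$ be an elimination set for $A$ on $\Z^m$.
For $\tau\in\mathcal T$, let $\Lambda_\tau\in\R^{n\times m}$ be its linear part, so that $\tau(b)-\Lambda_\tau b$ is bounded on $\R^m$.
We call $\tau$ \emph{adapted} to $\iota$ if $\Lambda_\tau A=E$ and all columns of $\Lambda_\tau$ that belong to inactive rows are zero.
No term is adapted to two different selections.
Otherwise, the columns of $\Lambda_\tau$ for an entire block would be zero, and $\Lambda_\tau A$ would have rank less than $n$.
It thus suffices to show that $\Omega(|J|)$ terms are adapted to each of the $q^n$ selections.
We fix $\iota$.

\smallskip
\emph{The right-hand sides.}
Let $x^0=(u^0,z^0)\in\Z^n$, and let $e\in\Z^m$ be non-negative and zero on the active rows.
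Let $\hat w(j)\in\Z^m$ equal $w_l(j)$ on the block of the row $g_l$ of $G$, and $0$ on the blocks of the real variables.
For $j\in J$ and $y\in Y_j\cap\Z^p$, consider the integer vector
\[
  b=Ax^0+e+A\begin{pmatrix}0\\G^{-1}y\end{pmatrix}+\hat w(j).
\]
The active rows state that $u=u^0$ and $G(z-z^0)-y\in Y_j$, and they imply the other rows.
So $x^0$ is a solution, and by \eqref{eq:unique} it is the only one in $\M$.

If $\tau$ is not adapted to $\iota$, then the linear map $(x^0,e)\mapsto(\Lambda_\tau A-E)x^0+\Lambda_\tau e$ is not zero.
Its value differs from $\tau(b)-x^0$ by a vector that is bounded independently of $x^0$ and $e$, since there are only finitely many pairs $(j,y)$.
We choose $(x^0,e)$ outside the kernels of these finitely many maps and multiply it by a large positive integer.
Then $\tau(b)\ne x^0$ for all $(j,y)$ and all terms that are not adapted.

Now let $\tau$ be adapted, with $z(b)=U\fl{Tb+c}$.
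Then $UTA=(0\ \ E)$ and $Te=0$, so
\[
  z(b)=z^0+U\bigl\lfloor(GU)^{-1}y+T\hat w(j)+c\bigr\rfloor .
\]
Hence $\tau(b)=x^0$ requires that $y$ lies in a certain translate $\Pi_{\tau,j}$ of the parallelepiped $GU\,[0,1)^p$.
We conclude that, for every $j\in J$, the sets $\Pi_{\tau,j}$ of the adapted terms cover $Y_j\cap\Z^p$.

\smallskip
\emph{Counting.}
Let $\alpha(\tau,j)$ be the fraction of the points of $Y_j\cap\Z^p$ that lie in $\Pi_{\tau,j}$.
We have shown that $\sum_\tau\sum_{j\in J}\alpha(\tau,j)\ge|J|$, where $\tau$ ranges over the adapted terms.
It remains to prove $\sum_{j\in J}\alpha(\tau,j)=O(1)$ for each of them.

Let $\gamma_l$ be the largest absolute value of an entry of $g_lU$, and put
\[
  \rho_l(j)=2w_l(j)/\gamma_l,\qquad \rho(j)=\min\{1,\rho_1(j),\dots,\rho_p(j)\}.
\]
By Fubini's theorem, the slab $|y_l|\le w_l(j)$ contains at most a $\rho_l(j)$-fraction of the volume of $\Pi_{\tau,j}$.
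So $\vol(Y_j\cap\Pi_{\tau,j})\le\rho(j)\,|\det G|$.
If the integer points of $Y_j\cap\Pi_{\tau,j}$ do not lie in a hyperplane, then Theorem~\ref{thm:blichfeldt} and $|Y_j\cap\Z^p|\ge(Q/4)^p$ give $\alpha(\tau,j)=O(\rho(j))$.
If they do, then there is a coordinate direction in which every line contains at most one of them, and $\alpha(\tau,j)\le2^{-h}$.
The second alternative contributes at most $|J|\,2^{-h}=O(1)$ in total.

By Hadamard's inequality, $\prod_l\gamma_l\ge p^{-p/2}|\det GU|=\Omega(Q^p)$, and so $\prod_l\rho_l(j)=O(1)$.
Let $\nu\ge1$ be an integer.
If $\rho(j)>2^{-\nu}$, then each $\rho_l(j)$ lies between $2^{-\nu}$ and $O(2^{(p-1)\nu})$.
As $\rho_l(j)$ is proportional to $2^{j_l}$, this leaves $O(\nu)$ values for each $j_l$.
Therefore,
\[
  \sum_{j\in J}\rho(j)\le\sum_{\nu\ge1}2^{1-\nu}\cdot O(\nu^p)=O(1).\qedhere
\]
\end{proof}

\section{Relation to Other Methods}\label{sec:related}

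\subsection{FMplex and Virtual Substitution}
For a system of weak constraints, an FMplex leaf whose non-basis $R$ has size $r$ coincides with $\varphi_R$, up to positive scaling and trivial rows (see \cite[Section~4.1]{fmplex}).
The idea of substituting test points into a formula of arbitrary Boolean structure is that of virtual substitution \cite{LW93}.
Lemma~\ref{lem:real} only combines these two known views.
The new ingredient is the set of candidates for the integer variables.

\subsection{Presburger Arithmetic}
Cooper's method \cite{Coo72} and Weispfenning's method for mixed formulas \cite{Wei99} remove one variable at a time.
Haase, Krishna, Madnani, Mishra and Zetzsche \cite{HKMMZ24} and Chistikov, Mansutti and Starchak \cite{CMS24} eliminate a whole existential block of integer variables in singly exponential time.
Their procedures also locate solutions relative to a chosen set of rows.
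They enumerate offsets or residues whose range grows with the coefficients, so the number of cases is exponential in $L$ already for a fixed number of variables.
We enumerate only the binary logarithms of the slacks and let the rounding determine the rest.
The languages differ, however.
These procedures admit congruences on the quantified variables, and their results need only congruences, whereas our bound depends on floors in the result.

\subsection{Parametric Integer Programming}
The closest earlier result is due to Eisenbrand and Shmonin \cite{ES08}, who build on work of Kannan \cite{Kan90,Kan92}.
For systems in $p$ integer variables, they partition the right-hand sides such that in each part a bounded number of terms of the kind in Definition~\ref{def:elimset} suffices.
Taken together, these terms form an elimination set of polynomial size for fixed $p$.
Their bound on the number of parts has the form $(m^{2p}\phi^{p-1})^{g(p)}$, where $\phi$ measures the bit length and $g$ grows at least exponentially.
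Different parts may share terms, but the first of the $p$ levels of their recursion already chooses among $O(m^{2p}\phi^{p-1})$ flat directions.

Corollary~\ref{cor:elimset} needs no recursion, and by Theorem~\ref{thm:cases} it gives the optimal total number $\Theta(m^pL^{p-1})$ of terms for fixed $p$.
We do not obtain a partition with few terms per part.
Such a partition is what \cite{ES08} use to decide $\forall\exists$-sentences, and we do not improve that application.

Parametric versions of Barvinok's algorithm \cite{VSBLB07} even count the solutions in fixed dimension.
Their output contains products of floor terms and is thus not a formula of linear arithmetic.

\subsection{Vertices of Integer Hulls}
A vertex of an integer hull is the only integer point in a suitable box whose side lengths are proportional to its slacks.
This observation goes back to Shevchenko \cite{She81} and to Hayes and Larman \cite{HL83}.
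Cook, Hartmann, Kannan and McDiarmid \cite{CHKM92} used it to bound the number of vertices by $O(m^p\phi^{p-1})$ for fixed $p$ and a fixed right-hand side.
Lemma~\ref{lem:key} makes their argument parametric.
The shapes of the boxes can be listed without knowing the right-hand side, and rounding in a reduced basis \cite{Bab86,LLS90} expresses the point in each box as a term.

\section{Conclusion}\label{sec:conclusion}

The exponent $n+1$ in the complexity of FMplex persists when $p\geq 1$ of the eliminated variables are integers, provided that floors are allowed in the result.
The price is the factor $(4p^4)^pL^{p-1}$.
The exponent of $m$ is optimal for all linear formulas with floors, and the exponent of $L$ is optimal for elimination sets of rounding terms.
Conjunctive normal forms, in contrast, can be doubly exponential in $p$.

Several questions remain open.
We do not know whether $(4p^4)^p$ can be replaced by $2^{O(p)}$, or whether other kinds of formulas can lower the exponent of $L$.
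We have also not implemented the procedure.
A practical version would have to prune shapes and offsets, and the conflict analysis of \cite{fmplex} is a natural starting point for this.

\end{document}
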